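\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Sharp conditions for consistency and asymptotic normality\\ in scale adaptive intrinsic dimension estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The apparent Intrinsic Dimension (ID) of a dataset changes with the size of the neighbourhoods used to measure it. The ABIDE estimator of Di Noia et al.\ chooses these sizes by a sequential test, with a rejection threshold $T$ and a cap $K$ on the number of neighbours. Its existing guarantees concern noiseless data and fixed $T$ and $K$. We allow arbitrary densities and additive noise of scale $\sigma$. When $T\to\infty$ and $K=o(n)$, we prove that ABIDE is consistent for all densities and noise laws in dimension $d\ge2$ if and only if $K=O(T)$ and $n\sigma^d=o(K)$. We also show that the consistency previously stated for fixed tuning is false in general. In every dimension, for $K\ge350$ and large fixed $T$, the selection of the neighbourhoods leaves a positive bias of exact order $e^{-T/2}$. Finally, for smooth noiseless data and a fixed cap, we identify the limiting distribution and show that this bias disappears from it exactly when $T-\log n\to\infty$.
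\end{abstract}

\section{Introduction}

Data with many coordinates often lie close to a set of small dimension. This Intrinsic Dimension (ID) is an input of many methods for dimensionality reduction, density estimation and clustering. Measuring it requires a choice of scale: small neighbourhoods mostly show the noise, while large ones show curvature and changes of density.

Nearest-neighbour (NN) estimators read the ID from the growth of small balls \citep{levina,facco,denti,macocco}. Their limit theory mainly concerns a fixed number of neighbours and noiseless data. \citet{chatterjee} gave a normal approximation for the Levina--Bickel statistic, and \citet{py} proved laws of large numbers and central limit theorems for a wide class of NN statistics on manifolds. \citet{ong} proved consistency of a new NN estimator for densities bounded away from zero and infinity on a $C^1$ manifold, and left noise and stratified supports for future work. The bias due to curvature and density variation is studied by \citet{dutta}, and \citet{capelli} derives finite-sample and noise corrections for the two-neighbour (2NN) estimator. Outside the NN family, multiscale principal component analysis has guarantees under noise \citep{little}. None of these results covers neighbourhoods selected by testing the same points that are then counted.

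This is what the Adaptive Binomial ID Estimator (ABIDE) of \citet{dinoia} does. It combines the binomial estimator of \citet{macocco} with the test of \citet{rodriguez}. Propositions 1--3 of \citet{dinoia}, the closest earlier results, state that the algorithm terminates, is consistent, and is asymptotically normal up to two unspecified constants. Their assumptions place the sampling law on the manifold, so the robustness to noise seen in their experiments is not covered. Moreover, their proof treats the counts in a selected ball as if the ball had been fixed in advance. We show that this step changes the answer.

We obtain three improvements. The first is a necessary and sufficient condition for consistency with a growing threshold. It allows noise with any distribution, unbounded densities, and supports with singularities. The second is the leading term of the selection bias, which disproves consistency for large fixed thresholds. The third is a central limit theorem with identified centring and variance, together with the exact condition on the threshold under which it holds.

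Section~\ref{sec:meth} recalls the estimator and describes the results. Section~\ref{sec:ex} applies them to two examples, and Section~\ref{sec:disc} discusses their limits. Formal statements and proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

\subsection{Binomial counts and uniform neighbourhoods}

Let $X_1,\dots,X_n\in\R^D$, and let $r_{i,k}$ be the distance from $X_i$ to its $k$-th NN. For $0<\tau<1$ put
\[
A_{i,k}(\tau)=\#\{l<k:\ r_{i,l}<\tau r_{i,k}\}.
\]
For a homogeneous Poisson process in dimension $d$ and a deterministic $k$, this count is $\mathrm{Binomial}(k-1,\tau^d)$.

Let $j=j(i,k)$ index the $(k+1)$-th NN of $X_i$. Given a working dimension $s$, the likelihood-ratio statistic for equal densities at $X_i$ and $X_j$ is
\[
D_{i,k}(s)=2k\log\frac{(r_{i,k}^s+r_{j,k}^s)^2}{4r_{i,k}^sr_{j,k}^s}
=4k\log\cosh\frac{s\ell_{i,k}}2,\qquad \ell_{i,k}=\Big|\log\frac{r_{j,k}}{r_{i,k}}\Big|.
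\]
The selected size is $k_i^*(s)=K\wedge\min\{k\ge1:D_{i,k}(s)\ge T\}$. The cap $K$ and threshold $T$ are called $k_{max}$ and $D_{\rm thr}$ by \citet{dinoia}. They take $T$ to be the upper $\alpha$-quantile of $\chi_1^2$, and use $K=350$ and $\alpha=0.01$ in practice.

\subsection{The ABIDE iteration}

Set $p=0.2032$ and $\tau_s=p^{1/s}$. ABIDE iterates $s_{m+1}=G_n(s_m)$, where
\[
G_n(s)=\frac{\log\widehat p_n(s)}{\log\tau_s},\qquad
\widehat p_n(s)=\frac{\sum_iA_{i,k_i^*(s)}(\tau_s)}{\sum_i(k_i^*(s)-1)}.
\]
It returns $d_n^*=s_m$ when $|s_m-s_{m-1}|<\delta$, or when $m$ reaches a prescribed maximum of at least two. An undefined output counts as an error. We fix an interval $J=[a,b]$ with $0<a<1$ and $b>D$. The start $s_0$ can be any statistic with values in $J$, such as the 2NN estimate clipped to $J$. The algorithm is otherwise unchanged.

\subsection{Choice of the threshold and of the cap}

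We consider the model
\begin{equation}\label{eq:model}
X_i=Y_i+\sigma_nZ_i,
\end{equation}
where the $Y_i$ are iid with a law $\mu$ of dimension $d<D$, the $Z_i$ are iid and independent of the $Y_i$, and $\sigma_n\ge0$ is bounded. Suppose that $T_n\to\infty$ and $K_n=o(n)$. For $d\ge2$, Propositions~\ref{prop:suff} and~\ref{prop:nec} show that ABIDE is consistent for every density on every $d$-dimensional $C^1$ manifold, and every noise law, if and only if
\begin{equation}\label{eq:iff}
K_n=O(T_n)\qquad\text{and}\qquad n\sigma_n^d=o(K_n).
\end{equation}
The second condition lets the neighbourhoods reach beyond the noise. The first is needed because $\widehat p_n$ weights each point by $k_i^*-1$. If $K\gg T$, a thin homogeneous filament of small mass can collect almost all the weight. For continuous positive densities on compact manifolds this cannot happen, and much larger caps are allowed (Proposition~\ref{prop:reg}).

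Now take $K$ fixed and $\sigma_n=0$. If $T$ is also fixed and large, the estimate stays near $d+\lambda_{d,K}e^{-T/2}$ as $n\to\infty$. The constant $\lambda_{d,K}$ depends on neither the manifold nor the density, and it is positive for $K\ge350$ (Proposition~\ref{prop:bias}). If instead $T_n\to\infty$ and the model is smooth, then for $m\ge3+d/4$,
\begin{equation}\label{eq:expansion}
s_m=d_n+\lambda_{d,K}e^{-T_n/2}+n^{-1/2}N_n+o_P(e^{-T_n/2}),\qquad N_n\Rightarrow\mathcal N(0,v_{d,K}).
\end{equation}
Here $d_n=d+O(n^{-2/d})$ is deterministic, and $v_{d,K}>0$ is given in Proposition~\ref{prop:clt}.

\section{Examples}\label{sec:ex}

\subsection{Gaussian signal with noise}

Let $\mu$ be Gaussian on a $d$-dimensional subspace and let $Z_i$ be standard Gaussian in $\R^D$. The Bonferroni level $\alpha=0.01/n$, considered empirically by \citet{dinoia}, gives $T_n\sim2\log n$. With $K_n$ of order $\log n$, ABIDE is then consistent when $\sigma_n=o((\log n/n)^{1/d})$. Larger thresholds tolerate much more noise. For any $\sigma_n\to0$, however slowly, the choice $K_n=T_n=\lceil n\sqrt{\sigma_n}+\sqrt n\rceil$ satisfies \eqref{eq:iff} in every dimension.

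\subsection{Confidence intervals on a smooth manifold}

Let $K=350$ and $T_n\to\infty$. By \eqref{eq:expansion}, the selection bias is negligible against the standard error exactly when $T_n-\log n\to\infty$. Since $\alpha\sim\sqrt{2/(\pi T)}\,e^{-T/2}$, this means
\[
\alpha_n=o\big((n\log n)^{-1/2}\big).
\]
For $d\le3$, the interval proposed by \citet{dinoia} then has asymptotically exact coverage of $d$, once the Fisher information is multiplied by the constant $c_{d,K}$ of Proposition~\ref{prop:clt}. For $d\ge4$ the coverage statement concerns $d_n$.

\section{Discussion}\label{sec:disc}

Our results prove that ABIDE can escape the noise scale, and they determine how its two tuning parameters must grow for this to hold for all densities. They also show that selecting a neighbourhood biases the counts inside it. For large $T$ this bias is small and is removed by rounding to an integer, but it invalidates confidence intervals in large samples.

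Some cases remain open. Inconsistency is proved above a threshold $T_0$ that we do not compute, so the particular value $T=6.635$ is not settled. We do not determine the sign of $\lambda_{d,K}$ for $K<350$, or whether $K=O(T)$ is necessary when $d=1$. The central limit theorem requires a fixed cap, no noise, and more regularity than consistency does.

\appendix
\section*{Appendix}
\section{Theoretical guarantees}

\paragraph{Notations and conventions.}
Balls $B(x,r)$ are closed, and $\Omega_d$ is the volume of the unit ball of $\R^d$. A bar denotes an average over $i$. Ties between distances are broken by iid uniform labels attached to the points. The constants $C,c>0$ do not depend on $n$ or $T$, and we usually omit the index $n$ from $K,T,\sigma$. ``With high probability'' means with probability tending to 1. The following assumptions, in which $1\le d<D$, are increasingly strong.

\begin{assumption}\label{as:1}
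For $\mu$-almost every $y$, the limit $\theta(y)=\lim_{r\to0}r^{-d}\mu(B(y,r))$ exists in $(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:2}
The law $\mu$ has a density $f$ with respect to the volume measure of a $d$-dimensional $C^1$ submanifold $M\subset\R^D$.
\end{assumption}
\begin{assumption}\label{as:3}
Assumption~\ref{as:2} holds, $M$ is compact without boundary, and $f$ is continuous and positive.
\end{assumption}

Assumption~\ref{as:2} with $\sigma=0$ is the setting of \citet{dinoia}. By differentiation of measures \citep[Chapter~2]{mattila}, Assumption~\ref{as:1} holds for any density on a countable union of such manifolds, which may intersect.

Since $\log\cosh x\le\min(x,x^2/2)$ for $x\ge0$, we have for $s\in J$
\begin{equation}\label{eq:D}
D_{i,k}(s)\le\min\{2kb\,\ell_{i,k},\ kb^2\ell_{i,k}^2/2\},\qquad k_i^*(b)\le k_i^*(s)\le k_i^*(a).
\end{equation}
Put $\Delta^u_{i,k}=\sup_{0<\tau<1}|A_{i,k}(\tau)-(k-1)\tau^u|$, which is at most $k-1$. Then
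\begin{equation}\label{eq:disc}
|\widehat p_n(s)-\tau_s^u|\le\frac{\sum_i\Delta^u_{i,k_i^*(s)}}{\sum_i(k_i^*(s)-1)}.
\end{equation}
If the left side tends to zero uniformly on $J$, so does $G_n-u$.

\subsection{Termination and consistency}

We begin with a variant of the cone lemma of \citet{stone}.

\begin{lemma}\label{lem:cone}
There is $\gamma=\gamma(D)$ such that, for distinct points $X_1,\dots,X_n$ and any $z\in\R^D$, $\rho\ge0$ and $k<n$, at most $\gamma k$ indices satisfy $2\rho<\|X_i-z\|\le r_{i,k}+\rho$.
\end{lemma}
\begin{proof}
Take $z=0$. Cover $\R^D$ by $\gamma$ cones, in each of which any two unit vectors are within distance $1/2$. If $x,x'$ lie in one cone and $2\rho<\|x'\|\le\|x\|$, then $\|x-x'\|\le\|x\|-\|x'\|/2<\|x\|-\rho$. If a cone contained $k+1$ of the points in question, the farthest would have $r_{i,k}<\|X_i\|-\rho$, a contradiction.
\end{proof}

For fixed $K$, a \emph{local score} $\xi_i$ is a bounded function of $X_i$, its $K$ NNs, and their $K$ NNs. By Lemma~\ref{lem:cone} with $\rho=0$, replacing one observation changes a bounded number of local scores. The inequality of \citet{efron} therefore gives $\Var(\bar\xi)=O(1/n)$.

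The next lemma is the main step. It controls the tests at scales where noise may dominate, without requiring the density to be nearly constant there.

\begin{lemma}\label{lem:crit}
Let $X_1,\dots,X_n$ be iid with an atomless law $P_n$. Let $T\to\infty$, $2\le K=o(n)$ and $K=O(T)$. For some $h_n>0$ put $\Lambda_n(t)=(n/K)P_n(B(X_1,th_n))$. Suppose that, for some $u\ge1$ and some random variable $\theta\in(0,\infty)$,
\begin{equation}\label{eq:crit}
\Lambda_n(t)\xrightarrow{P}\theta t^u\quad\text{for all }t>0,\qquad \sup_{t>0}t^{-u}\Lambda_n(t)=O_P(1).
\end{equation}
Then $nK/\sum_i(k_i^*(b)-1)=O_P(1)$ and $\sup_J|G_n-u|=o_P(1)$.
\end{lemma}
\begin{proof}
Rescale so that $h_n=1$, and fix $\eta>0$. By \eqref{eq:crit} and Chebyshev's inequality, there are $Q,R\ge1$ such that the events $\sup_tt^{-u}\Lambda_n(t)>Q$ and $r_{1,K}>R$ each have probability at most $\eta$ for large $n$. Put $\rho_k=\exp(-T/(4bk))$. Call $k$ \emph{small} if $k<K$ and $k\le\kappa T$, where $0<\kappa<1/(4b\log(2R))$ is chosen below.

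Call $i$ \emph{crowded} if $r_{i,k}\le5\rho_k$ for some small $k$. On the event $\sup_tt^{-u}\Lambda_n(t)\le Q$, with $x=T/k\ge1/\kappa$,
\[
P(r_{1,k}\le5\rho_k\mid X_1)\le\big(eQK(5\rho_k)^u/k\big)^k\le\big(Cxe^{-x/(4b)}\big)^k\le e^{-T/(8b)}
\]
if $\kappa$ is small enough. Summing over $k\le\kappa T$ shows that the expected fraction of crowded points is at most $\eta+o(1)$.

Call $i$ \emph{exposed} if it is not crowded and $r_{j(i,k),k}\le\rho_k$ for some small $k$. Consider all balls $B(X_j,\rho_k)$ with $k$ small and $r_{j,k}\le\rho_k$. Going through them in decreasing order of $k$, greedily select disjoint balls $B(z_l,\rho_{k_l})$. The $l$-th contains at least $k_l+1$ points, all of them crowded. Hence $\sum_l(k_l+1)$ is at most the number of crowded points.

If $i$ is exposed through $k$, then $B(X_{j(i,k)},\rho_k)$ meets a selected ball with $k_l\ge k$, and
\[
4\rho_{k_l}<\|X_i-z_l\|\le r_{i,k_l+1}+2\rho_{k_l}.
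\]
The first inequality holds because $i$ is not crowded. By Lemma~\ref{lem:cone}, at most $\gamma(k_l+1)$ indices satisfy this for each $l$. So there are at most $\gamma$ times as many exposed points as crowded ones.

Suppose that $i$ is neither crowded nor exposed, and $r_{i,K}\le R$. Since $r_{j(i,k),k}\le2r_{i,k+1}$, both radii in the $k$-th test lie in $(\rho_k,2R]$ for every small $k$. By \eqref{eq:D}, $D_{i,k}(b)\le2kb\log(2R)+T/2<T$. Therefore
\begin{equation}\label{eq:early}
\limsup_nP\big(k_1^*(b)<K\wedge\kappa T\big)\le(\gamma+2)\eta.
\end{equation}
Markov's inequality gives the first claim.

For the second, we may pass to subsequences on which $K\to\infty$ or $K$ is constant. Suppose $K\to\infty$. The number of points in $B(X_1,t)$, divided by $K$, tends to $\theta t^u$ in probability. By monotonicity this holds uniformly for bounded $t$. Evaluating at $t=r_{1,k}$ and $t=\tau r_{1,k}$ gives $\max_{k\le K}\Delta^u_{1,k}/K\to0$ in probability, and hence in mean. Now apply \eqref{eq:disc} and the first claim.

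Suppose $K$ is constant. By \eqref{eq:early}, all but $o_P(n)$ points have $k_i^*(s)=K$ throughout $J$. The values $K\theta\|X_i-X_1\|^u$, $i\ge2$, converge in law to a unit-rate Poisson process on $(0,\infty)$. Thus $\E A_{1,K}(\tau)\to(K-1)\tau^u$. Since $A_{i,K}(\tau)$ is a local score, its average converges in probability to the same limit. The convergence is uniform in $\tau$ by monotonicity.
\end{proof}

\begin{proposition}\label{prop:suff}
In model \eqref{eq:model}, let Assumption~\ref{as:1} hold and let the law of $Z_1$ be arbitrary. If $T\to\infty$, $2\le K=o(n)$ and \eqref{eq:iff} holds, then
\[
\sup_{s\in J}|G_n(s)-d|\xrightarrow{P}0.
\]
Consequently $d_n^*\to d$ in probability, and for every $\delta>0$ the algorithm stops within two iterations with high probability.
\end{proposition}
\begin{proof}
We verify \eqref{eq:crit} with $u=d$, $h=(K/n)^{1/d}$ and $\theta=\theta(Y_1)$. Write $P_n=\mu*\nu$, where $\nu$ is the law of $\sigma Z_1$. It is atomless because $\mu$ is. Let
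\[
F_Q=\{y:\mu(B(y,r))\le Qr^d\text{ for all }r>0\},\qquad\mu_Q=\mu|_{F_Q}.
\]
Then $\mu(F_Q)\to1$ as $Q\to\infty$. Both $\mu_Q$ and $\mu_Q*\nu$ give mass at most $Q(2r)^d$ to every ball of radius $r$.

The Besicovitch maximal inequality \citep[Theorem~2.19]{mattila} states that, for any finite measure $\pi$,
\[
P_n\{x:\pi(B(x,r))>\tfrac12P_n(B(x,r))\text{ for some }r\}\le C_D\,\pi(\R^D).
\]
Apply it to $\pi=(\mu-\mu_Q)*\nu$. With probability at least $1-C_D\mu(F_Q^c)$, we get $P_n(B(X_1,r))\le2Q(2r)^d$ for all $r$. This is the second condition in \eqref{eq:crit}.

Since $\sigma/h\to0$, there is $\varepsilon_n\to0$ with $w_n=P(\sigma\|Z_1\|>\varepsilon_nh)\to0$. Split $P_n=P'+P''$, where $P''$ is the part in which the noise exceeds $\varepsilon_nh$. If $\sigma\|Z_1\|\le\varepsilon_nh$, then
\[
(1-w_n)\mu(B(Y_1,(t-2\varepsilon_n)h))\le P'(B(X_1,th))\le\mu(B(Y_1,(t+2\varepsilon_n)h)).
\]
So $h^{-d}P'(B(X_1,th))\to\theta t^d$ in probability. By Fubini's theorem,
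\[
\E\big[\mathbf 1_{F_Q}(Y_1)P''(B(X_1,th))\big]=\int(\mu_Q*\nu)(B(x,th))\,P''(dx)\le Q(2th)^dw_n.
\]
As $Q$ is arbitrary, $P''(B(X_1,th))=o_P(h^d)$. Lemma~\ref{lem:crit} now applies. It gives $\sup_{m\ge1}|s_m-d|=o_P(1)$, which proves the remaining claims.
\end{proof}

For regular densities the cap may greatly exceed the threshold, so that the test alone sets the scale.

\begin{proposition}\label{prop:reg}
Let Assumption~\ref{as:3} hold and $\E\|Z_1\|^d<\infty$. The conclusions of Proposition~\ref{prop:suff} hold whenever $T\to\infty$, $2\le K=o(n)$ and $n\sigma^d=o(K\wedge T)$.
\end{proposition}
\begin{proof}
We first show that, for every $\eta>0$, every $K=o(n)$ and all large $n$,
\begin{equation}\label{eq:unif}
\E\max_{k\le K}(\Delta^d_{1,k}-12\eta k)^+\le C_\eta(1+n\sigma^d).
\end{equation}
Assume $\eta\le1/6$. Let $N(r)$ count the other points in $B(X_1,r)$, let $F(r)=(n-1)P_n(B(X_1,r))$, and let $\vartheta=(n-1)\Omega_df(Y_1)$. Under Assumption~\ref{as:3}, $\mu(B(y,r))\sim\Omega_df(y)r^d$ uniformly in $y\in M$ as $r\to0$. Also $\mu(B(x,r))\le Cr^d$ for all $x$ and $r$. Truncating the noise at a large multiple of $\sigma$ therefore gives, for some $r_0>0$,
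\[
|F(r)-\vartheta r^d|\le\eta\vartheta r^d\qquad\text{if }C_\eta\sigma(1+\|Z_1\|)\le r\le r_0.
\]
For smaller $r$, both $F(r)$ and $\vartheta r^d$ are at most $C'_\eta n\sigma^d(1+\|Z_1\|)^d$.

Next, $\E\sup_r(|N(r)-F(r)|-\eta F(r))^+\le C_\eta$. To see this, use the quantile transform and sum Bernstein's bound over the integer values of $F$. Together these estimates give
\[
|N(r)-\vartheta r^d|\le3\eta\vartheta r^d+U\quad(r\le r_0),\qquad U\ge0,\quad\E U\le C_\eta(1+n\sigma^d).
\]
If $r_{1,k}\le r_0$, it follows that $\vartheta r_{1,k}^d\le2(k+U)$, and then $\Delta^d_{1,k}\le12\eta k+4U+1$. If $r_{1,k}>r_0$, then $U\ge\vartheta r_0^d/2-K\ge K$ for large $n$, and the same bound holds trivially. This proves \eqref{eq:unif}.

By Proposition~\ref{prop:suff} and passage to subsequences, we may assume $K\ge T$. The proof of that proposition with cap $\lfloor T\rfloor$, together with Lemma~\ref{lem:crit}, gives $nT/\sum_i(k_i^*(b)-1)=O_P(1)$. So the right side of \eqref{eq:disc} is at most $12\eta+O_P((1+n\sigma^d)/T)$, uniformly on $J$.
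\end{proof}

\subsection{Necessity of the conditions}

\begin{proposition}\label{prop:nec}
Let $2\le d<D$, $T\to\infty$ and $2\le K=o(n)$. Suppose that, for some starting and stopping rule, $d_n^*\to d$ in probability for every $\mu$ satisfying Assumption~\ref{as:2} and every bounded $Z_1$. Then \eqref{eq:iff} holds.
\end{proposition}
\begin{proof}
Suppose first that $L=K/T\to\infty$ along a subsequence, to which we restrict. Take $Z_1=0$.

\emph{Step 1: reduction to a sequence of densities.}
Let $M$ be a countably infinite union of unit $d$-spheres at mutual distances greater than 2. Let $e_n(f)$ be the probability of an error larger than $1/2$ under the density $f$. Each $e_n$ is continuous on the complete metric space of densities in $L^1(M)$, and $e_n\to0$ pointwise. By Baire's theorem, there are $f$, $w\in(0,1/4)$ and $n_0$ such that $e_n\le1/2$ on the ball of radius $4w$ around $f$ for all $n\ge n_0$. By approximation, we can take $f$ continuous and positive on finitely many spheres, called the \emph{bulk}, and zero on the others.

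Put $q=TL^{1/2}$ and $\rho=(q/n)^{1/d}\to0$. Consider the mixture with three components:
\begin{itemize}
\item the density $f$, with weight $1-2w$, whose sample points we call diffuse;
\item the uniform law on a maximal $\rho$-separated subset of the bulk, with weight $w$;
\item the uniform law on a great circle of an unused sphere, with weight $w$.
\end{itemize}
We analyse this mixture, setting $D_{i,k}=\infty$ if exactly one of the two radii vanishes. In Step 4 we smooth it into a density.

\emph{Step 2: the bulk has little weight.}
Each atom $z$ receives a number $N_z$ of points, with mean between $4c_0q$ and $Cq$ for some $c_0>0$. Condition on a diffuse point $X_i$, and let $z$ be the nearest atom, at distance $R\le\rho$. Let $N_1$ and $N_2$ count the other diffuse points in $B(X_i,R)$ and $B(z,(1-\eta)R)$. For a small fixed $\eta>0$ and large $n$, we have $\E N_1-\E N_2\le c_0q$. By Chebyshev's inequality, with probability $1-O(1/q)$,
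\[
N_z\ge3c_0q,\qquad N_1\le N_2+2c_0q,\qquad N_1\le Cq.
\]
Take $k=N_1+1$. The $k$-th and $(k+1)$-th NNs of $X_i$ are both at $z$. Thus $r_{i,k}=R$, while $r_{j,k}\le(1-\eta)R$ because $N_z-1+N_2\ge k$. If $k<N_z$, then $r_{j,k}=0$. Otherwise $k\ge3c_0q$ and $D_{i,k}(a)\ge cq>T$. In both cases the test rejects.

Now let $X_i$ be at an atom $z$. With probability $1-O(1/q)$, we have $2\le N_z\le Cq$ and a diffuse point lies within $\rho/2$ of $z$. Then $D_{i,N_z-1}(a)=\infty$. Since $q^2\ge K$, the expected sum of the resulting bounds on $k_i^*(a)$ is at most $Cn(q+K/q)\le2Cnq$. So, with high probability,
\begin{equation}\label{eq:bulk}
\sum_{i\text{ in the bulk}}k_i^*(a)\le nTL^{5/8}.
\end{equation}

\emph{Step 3: the circle has large weight.}
Condition on the number $N\sim wn$ of points on the circle. Their arc spacings are proportional to iid standard exponentials $E_1,\dots,E_N$. Chord length is a concave increasing function of arc length, so using arcs can only increase $\ell_{i,k}$. Put $k_0=\lceil\sqrt T\rceil$ and $K'=\lfloor TL^{3/4}\rfloor$.

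On each side of a point, divide the spacings into blocks of lengths $k_0,2k_0,4k_0,\dots$, until $3K'$ spacings are covered. Call the point \emph{calm} if two conditions hold. In every block, of length $l$ say, all partial sums of the variables $E_m-1$ are at most $T^{1/8}\sqrt l$ in absolute value. In the first two blocks on each side, all $E_m$ lie in $[1/T,T]$.

The $k$-th test involves at most $3k$ spacings on each side. At a calm point and for $k\le k_0$, both arc radii lie in $[1/T,kT]$, so $D_{i,k}(b)=O(\sqrt T\log T)$ by \eqref{eq:D}. For $k_0<k\le K'$, both equal $k/2+O(T^{1/8}\sqrt k)$, so $D_{i,k}(b)=O(T^{1/4})$. Hence calm points have $k_i^*(b)\ge K'$.

By Kolmogorov's inequality and independence of the blocks, a point is calm with probability
\[
\pi\ge(1-o(1))(1-T^{-1/4})^{C(\log T+\log L)}=L^{-o(1)}.
\]
Points more than $CK'$ places apart involve disjoint spacings. So the number of calm points has mean $N\pi$ and variance at most $CNK'\pi$. Since $K'/(N\pi)\le L^{-1/4+o(1)}$, with high probability
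\begin{equation}\label{eq:circle}
\sum_{i\text{ on the circle}}(k_i^*(b)-1)\ge nTL^{2/3}.
\end{equation}

\emph{Step 4: contradiction.}
Apply \eqref{eq:unif} to the circle, with dimension 1 and no noise. With \eqref{eq:disc}, \eqref{eq:bulk} and \eqref{eq:circle}, it gives $\sup_J|G_n-1|=o_P(1)$.

Now move each non-diffuse point to a uniform location on $M$ within distance $\varepsilon$. The resulting law has a density within $4w$ of $f$. For fixed $n$, as $\varepsilon\to0$, the strict test inequalities used in Steps 2 and 3 persist almost surely, and the quantities $\Delta^1_{i,k}$ on the circle converge. So the same conclusion holds for a small enough $\varepsilon=\varepsilon_n$. Then $d_n^*\to1$ in probability, which contradicts Step 1. Hence $K=O(T)$.

\emph{Step 5: the noise condition.}
Suppose that $n\sigma^d\ge cK$ along a subsequence. Let $\mu$ be uniform on $(0,1)^d\times\{0\}$, and let $Z_1$ be uniform on a normal segment of length $H$. Consistency for every fixed $H$ implies consistency along some $H_n\to\infty$, which can be taken so slow that $H_nK/n\to0$.

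The data are then uniform on a $(d+1)$-dimensional box of thickness $H_n\sigma$. Put $h^{d+1}=KH_n\sigma/n$. Then $h\to0$ and $(h/(H_n\sigma))^{d+1}\le1/(cH_n^d)\to0$. So \eqref{eq:crit} holds with $u=d+1$ and $\theta=\Omega_{d+1}$. Lemma~\ref{lem:crit} gives $d_n^*\to d+1$, a contradiction.
\end{proof}

\subsection{Selection bias}

From now on $K\ge2$ is fixed and $\sigma=0$. Put
\[
S_{i,k}(s)=A_{i,k}(\tau_s)-(k-1)\tau_s^d,\qquad\zeta_i(s)=S_{i,K}(s)-S_{i,k_i^*(s)}(s),
\]
so that
\begin{equation}\label{eq:ident}
\widehat p_n(s)-\tau_s^d=\frac{\bar S_K(s)-\bar\zeta(s)}{\bar k^*(s)-1}.
\end{equation}
Let $s_\pm=d\pm T^{-2}$. Let $\chi_i$ be the indicator that $k_i^*(s_+)<K$ and that at least one of $k_i^*(s),A_{i,1}(\tau_s),\dots,A_{i,K}(\tau_s)$ differs between $s=s_-$ and $s=s_+$. By monotonicity,
\begin{equation}\label{eq:bracket}
\sup_{s_-\le s\le s_+}|\zeta_i(s)-\zeta_i(d)|\le C\chi_i+CT^{-2}\mathbf 1\{k_i^*(s_+)<K\}.
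\end{equation}

\begin{lemma}\label{lem:rare}
Under Assumption~\ref{as:3}, $P(k_1^*(s)<K)\le Ce^{-dT/(2s)}$ for $s\in J$ and $n>2K$. As $n,T\to\infty$ at any relative speed,
\[
e^{T/2}\E\chi_1\to0,\qquad e^{T/2}\E\zeta_1(d)\to\beta_{d,K},
\]
where $\beta_{d,K}$ depends only on $d$ and $K$. If $K\ge350$, then $\beta_{d,K}>0.005$ for every $d$.
\end{lemma}
\begin{proof}
\emph{Step 1: rejections are caused by clusters.}
Define $\varepsilon_k\in(0,1)$ by $(\varepsilon_k^{s/2}+\varepsilon_k^{-s/2})^2=4e^{T/(2k)}$. Then $\varepsilon_k^{dk}\le e^{-dT/(2s)}$, and $\varepsilon_k^{dk}\sim4^{-k}e^{-T/2}$ uniformly on $[s_-,s_+]$. With $j=j(1,k)$, the $k$-th test rejects in exactly two disjoint cases:
\[
\text{(I)}\quad r_{1,k}\le\varepsilon_kr_{j,k},\qquad\qquad\text{(II)}\quad r_{j,k}\le\varepsilon_kr_{1,k}.
\]
The \emph{anchor} is $X_1$ in case (I) and $X_j$ in case (II). The \emph{cluster} consists of the $k$ NNs of the anchor, and contains neither $X_1$ nor $X_j$.

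Delete the cluster, and let $R$ be the $(k+1)$-th NN distance of $X_1$ in the reduced sample. The anchor is $X_1$ or one of its first $k+1$ NNs in that sample, and the cluster lies within $2\varepsilon_kR$ of it. Summing over the possible labels of the cluster, the rejection probability is at most
\[
(k+2)\binom{n-1}{k}\E\big[(C\varepsilon_k^dR^d)^k\big]\le C\varepsilon_k^{dk}.
\]
Here $R$ is computed from $n-k$ iid points, so $nR^d$ has bounded moments of all orders. This proves the first claim.

\emph{Step 2: the limit.}
Write an expectation over either case as $\binom{n-1}k$ times an integral over the reduced sample and the cluster. Centre at $X_1$ and use $(nf(X_1))^{-1/d}$ as unit of length. The reduced sample converges in law to a unit-rate Poisson process $\cP=\{y_1,y_2,\dots\}$ on the tangent space, ordered by norm. We may take this convergence to be almost sure. Put $\Gamma_m=\Omega_d\|y_m\|^d$.

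Write the displacements of the cluster points from the anchor as $\varepsilon_ku_1,\dots,\varepsilon_ku_k$. By Assumption~\ref{as:3}, the measure $\varepsilon_k^{-dk}\binom{n-1}k\mu^{\otimes k}$ converges vaguely in these variables to $du_1\cdots du_k/k!$ on the tangent space. The normalised inner integral is at most $C(nR^d)^k$, which is uniformly integrable. Our integrands are bounded, and eventually constant near almost every limiting configuration. We may therefore pass to the limit.

Near such a configuration, all relevant distances are bounded above, and bounded below by a multiple of $\varepsilon_k$. Since $\varepsilon_{k'}/\varepsilon_k\to0$ for $k'<k$, no earlier test rejects. Also $\varepsilon_k(s_+)/\varepsilon_k(s_-)\to1$ and $\tau_{s_\pm}\to\tau_d$, so $\chi_1$ eventually vanishes. This proves both limits, with
\[
\beta_{d,K}=\sum_{k=1}^{K-1}4^{-k}(\beta_k^{\rm I}+\beta_k^{\rm II}),
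\]
where the two terms are the limiting integrals of $S_{1,K}(d)-S_{1,k}(d)$ in the two cases.

To bound them, put $\omega=(1-p/8)^{K-1}$. By Markov's inequality,
\begin{equation}\label{eq:binom}
P(\Gamma_m\ge p\Gamma_K)=P(\mathrm{Binomial}(K-1,p)\le m-1)\le(8/7)^{m-1}\omega.
\end{equation}

\emph{Step 3: case (I).}
Let $W$ be the volume of the $k$-NN ball of $y_1$ in $\cP$. The vectors $u_l$ range independently over the centred ball of volume $\Gamma_1\wedge W$. So $S_{1,k}(d)$ integrates to zero. With $\Phi=(\Gamma_1\wedge W)^k/k!$ and $L=K-k$,
\[
\beta_k^{\rm I}=\E\Big[\Phi\big(k+\#\{m<L:\Gamma_m<p\Gamma_L\}-p(K-1)\big)\Big].
\]
This is nonnegative if $L=1$, so let $L\ge2$. Put $v(x)=\Omega_d\|x\|^d$. For $v(x)>\Gamma_1$, the difference $\nabla_x=\Phi(\cP)-\Phi(\cP\cup\{x\})$ is nonnegative.

Under intensity $t$, the mean of $\Phi$ is $t^{-k}\E\Phi$ by scaling. The point $y_1$ then has density $te^{-tv(y)}$, and given $y_1$, $\Phi$ is a bounded function of the Poisson points in a bounded set. Differentiating at $t=1$ \citep[Chapter~19]{last} gives
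\[
-k\E\Phi=\E[(1-\Gamma_1)\Phi]-\E\int_{v(x)>\Gamma_1}\nabla_x\,dx.
\]
Hence $H=\E\int_{\Gamma_1<v(x)<\Gamma_{L-1}}\nabla_x\,dx$ satisfies $\E[\Phi\Gamma_1]+H\le(k+1)\E\Phi$.

For $0<t\le1$ let $N_t=\#\{2\le m<L:\Gamma_m<t\Gamma_L\}$. The Mecke equation \citep[Theorem~4.1]{last} gives
\[
\E[\Phi N_t]=\E\int_{\Gamma_1<v(x)<t\Gamma_{L-1}}(\Phi-\nabla_x)\,dx.
\]
For $t=1$ this reads $(L-2)\E\Phi=\E[\Phi(\Gamma_{L-1}-\Gamma_1)]-H$. For $t=p$ it therefore yields
\begin{align*}
\E[\Phi N_p]&\ge\E[\Phi(p\Gamma_{L-1}-\Gamma_1)]-H\\
&=p(L-2)\E\Phi-(1-p)(\E[\Phi\Gamma_1]+H)\ \ge\ \big(p(K-1)-k-1\big)\E\Phi.
\end{align*}
We insert this in $\beta_k^{\rm I}$ and use $\Phi\le\Gamma_1^k/k!$. Weighting by $\Gamma_1^k/k!$ turns the law of $(\Gamma_1,\Gamma_L)$ into that of $(\Gamma_{k+1},\Gamma_K)$. Thus
\[
\beta_k^{\rm I}\ge-\E[\Phi\,\mathbf 1\{\Gamma_1\ge p\Gamma_L\}]\ge-P(\Gamma_{k+1}\ge p\Gamma_K)\ge-(8/7)^k\omega.
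\]

\emph{Step 4: case (II).}
Suppose that exactly $l$ cluster points are closer to the origin than the anchor. The anchor is then $y_{k-l+1}$. In the limit, being closer means that the corresponding $u$ lies in a given half-space.

For $l\ge1$, integration over the cluster gives the weight $2^{-k}\binom kl\Gamma_{k-l+1}^k/k!$, whose mean is
\[
w_{k,l}=2^{-k}\binom kl\binom{2k-l}k.
\]
Put $m=2k-l+1$. Under the normalised weighted law, the ordered ball volumes are obtained from an ordinary sequence $(\Gamma_i)$ by moving $k$ of its first $m-1$ terms, chosen at random, to $\Gamma_m$. Of the first $k-1$ neighbours, $k-l$ are uniform in the $k$-NN ball and $l-1$ are on its boundary. So $S_{1,k}(d)$ has mean $-p(l-1)$.

For $l=0$, the weight is $2^{-k}\Gamma_k^k/k!$, with mean at most $w_{k,0}$. Now $k$ of the first $2k-1$ terms are moved to $\Gamma_m$, with $m=2k+1$, and $S_{1,k}(d)$ has mean zero.

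In all cases the mean of $S_{1,K}(d)$ is at least $-kP(\Gamma_m\ge p\Gamma_K)$. Indeed, if $m\le K$, the move preserves the $K$-th term and lowers $A_{1,K}$ by at most $k\mathbf 1\{\Gamma_m\ge p\Gamma_K\}$. If $m>K$, then $S_{1,K}(d)\ge-p(K-1)\ge-k$. By \eqref{eq:binom},
\[
\beta_k^{\rm II}\ge p\sum_{l=1}^k(l-1)w_{k,l}-k\omega\sum_{l=0}^kw_{k,l}(8/7)^{2k-l}.
\]

\emph{Step 5: summation.}
The positive terms with $k=2,3$ contribute $p(1/64+14/512)=11p/256$ to $\beta_{d,K}$. The Legendre polynomials satisfy $P_k(1+2y)=\sum_i\binom ki\binom{k+i}iy^i$ and $\sum_kP_k(x)t^k=(1-2xt+t^2)^{-1/2}$. Therefore
\[
\sum_{k\ge1}k4^{-k}\sum_{l=0}^kw_{k,l}(8/7)^{2k-l}=\sum_{k\ge1}k7^{-k}P_k(23/7)=\frac{22}{49}\Big(\frac{49}4\Big)^{3/2}=\frac{77}4.
\]
Case (I) contributes at least $-\omega\sum_{k\ge1}(2/7)^k=-2\omega/5$. For $K\ge350$ we have $\omega\le e^{-349p/8}<1.5\cdot10^{-4}$. Hence
\[
\beta_{d,K}\ge11p/256-20\,\omega>0.0087-0.003>0.005.\qedhere
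\]
\end{proof}

Define
\[
\lambda_{d,K}=\frac{d\,\beta_{d,K}}{(K-1)\,p\log(1/p)}.
\]

\begin{proposition}\label{prop:bias}
For every $\eta>0$ there is $T_0=T_0(\eta,d,K,J)$ such that, for every fixed $T\ge T_0$ and every $\mu$ satisfying Assumption~\ref{as:2},
\[
P\Big(\sup_{m\ge2}\big|e^{T/2}(s_m-d)-\lambda_{d,K}\big|\le\eta\Big)\to1.
\]
The same bound holds for $d_n^*$ if $\delta\le T^{-2}/2$, or if $s_0\to d$ in probability. In these cases ABIDE is inconsistent for every such $\mu$ when $K\ge350$ and $T$ is fixed and large.
\end{proposition}
\begin{proof}
Fix $T$. At almost every $y\in M$, the measure $n\mu(y+n^{-1/d}\,\cdot)$ converges vaguely to $f(y)$ times Lebesgue measure on the tangent space. So the rescaled sample around $X_1$ converges in law to a Poisson process of intensity $f(X_1)$.

Each of $\zeta_1(d)$, $\chi_1$, $S_{1,K}(s)$ and $\mathbf 1\{k_1^*(s)<K\}$ is a scale invariant local score, almost surely continuous at this process. Their averages therefore converge in probability to constants that do not depend on $M$ or $f$. This is the localisation principle of \citet{py}. In particular $\sup_J|\bar S_K|=o_P(1)$, by monotonicity of the counts in $\tau$.

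Apply Lemma~\ref{lem:rare} on a sphere, with $n$ growing fast enough relative to $T$. It shows that these constants obey the three estimates of that lemma as $T\to\infty$. By \eqref{eq:ident}, for large fixed $T$ and with high probability,
\[
\sup_J|G_n-d|\le Ce^{-dT/(2b)}\le T^{-2}/2.
\]
By \eqref{eq:ident}, \eqref{eq:bracket} and a first-order expansion of the logarithm, also with high probability,
\[
\sup_{s_-\le s\le s_+}|G_n(s)-d-\lambda_{d,K}e^{-T/2}|\le\eta e^{-T/2}.
\]
The first bound puts $s_1,s_2,\dots$ in $[s_-,s_+]$, and the second gives the claim for $m\ge2$. If the algorithm stops at $m=1$, either of the additional conditions puts $s_0$ in $[s_-,s_+]$, outside an event of vanishing probability.
\end{proof}

\subsection{Asymptotic normality}

For a configuration $\mathcal X\subset\R^d$, let $\xi(x,\mathcal X)$ be the score $S_{\cdot,K}(d)$ of $x$ in $\mathcal X\cup\{x\}$. With $\cP$ a unit-rate Poisson process in $\R^d$, put
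\[
V_{d,K}=\E\,\xi(0,\cP)^2+\int_{\R^d}\E\big[\xi(0,\cP\cup\{x\})\,\xi(x,\cP\cup\{0\})\big]\,dx.
\]

\begin{proposition}\label{prop:clt}
Let Assumption~\ref{as:3} hold with $M$ and $f$ of class $C^2$. Let $K\ge3$ and $m\ge3+d/4$ be fixed, and let $T\to\infty$. Then $V_{d,K}>0$, and \eqref{eq:expansion} holds with
\[
v_{d,K}=\frac{d^2\,V_{d,K}}{(K-1)^2p^2\log^2p}
\]
and a deterministic $d_n=d+O(n^{-2/d})$ that does not depend on $T$.

Put $c_{d,K}=(K-1)p(1-p)/V_{d,K}$, and let $I(s)=(\bar k^*(s)-1)\,p\log^2\tau_s/(1-p)$ be the observed Fisher information. If $K\ge350$, then
\[
\sqrt{n\,c_{d,K}\,I(s_m)}\,(s_m-d_n)\Rightarrow\mathcal N(0,1)\quad\text{if and only if}\quad T-\log n\to\infty.
\]
For $d\le3$, $d_n$ can be replaced by $d$.
\end{proposition}
\begin{proof}
\emph{Step 1: the mean map.}
Let $F_y(r)=\mu(B(y,r))$. In graph coordinates $x$ over the tangent space at $y$, the distance from $y$ is $\|x\|(1+O(\|x\|^2))$. Its radial derivative and the volume element are both $1+O(\|x\|^2)$. The linear term of $f$ integrates to zero over directions. Hence, uniformly in $y$ and for $r$ below some $r_0$,
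\[
F_y'(r)=d\,\Omega_df(y)r^{d-1}(1+O(r^2)).
\]
Given $X_1=y$ and $r_{1,K}=r\le r_0$, the count $A_{1,K}(\tau)$ is $\mathrm{Binomial}(K-1,F_y(\tau r)/F_y(r))$. Also $P(r_{1,K}>r_0)\le Ce^{-cn}$. Put
\[
\psi_n(\tau)=\frac{\E[A_{1,K}(\tau)\mid r_{1,K}\le r_0]}{K-1},\qquad g_n(s)=\frac{\log\psi_n(\tau_s)}{\log\tau_s}.
\]
Since $\E r_{1,K}^2=O(n^{-2/d})$, both $g_n-d$ and $g_n'$ are $O(n^{-2/d})$ uniformly on $J$. Let $d_n$ be the unique fixed point of $g_n$ in $J$.

\emph{Step 2: fluctuations at a fixed ratio.}
Put $W_n(s)=\bar A_K(\tau_s)/(K-1)-\psi_n(\tau_s)$. We use the following case of \citet[Theorem~3.2]{py}. Consider a bounded, almost everywhere continuous score that depends on the $K$ NNs and is invariant under rigid motions and scaling. Suppose that the density satisfies Assumption~\ref{as:3}, or is uniform on a cube. Then the sum of the scores, centred and divided by $\sqrt n$, is asymptotically normal. Its variance converges to the constant $V^\xi-(\delta^\xi)^2$ given by their equations (2.6)--(2.7).

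Our score has mean zero at every Poisson intensity, so $\delta^\xi=0$ and $V^\xi=V_{d,K}$. Thus
\[
\sqrt n\,W_n(d)\Rightarrow\mathcal N\big(0,V_{d,K}/(K-1)^2\big).
\]

For positivity we use a cube and the conditioning method of \citet{avram}. Put $h=n^{-1/d}$, and place order $n$ disjoint balls $B(z,10h)$ in the cube. Call one \emph{isolated} if its core $B(z,h)$ contains exactly $K+1$ points, $B(z,8h)$ contains no others, and every point of $\partial B(z,8h)$ has at least $K+1$ sample points within distance $h$. This has probability bounded away from zero. The points of an isolated core have their $K$ NNs in that core, and are not among the $K$ NNs of any other point.

Condition on which balls are isolated and on all points outside their cores. The cores then contribute iid terms to $\sum_iA_{i,K}(\tau_d)$, with a law that does not depend on $n$. Two tight groups of sizes $K$ and 1 give the value $K(K-1)$. Sizes $K-1$ and 2 give $(K-1)(K-2)+2$. These values differ for $K\ge3$, so the variance of the sum is at least $cn$.

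\emph{Step 3: uniformity in the ratio.}
Every local score satisfies
\begin{equation}\label{eq:var}
\Var(\bar\xi)\le C\,\frac{\log n}n\,\E\xi_1^2+Cn^{-5}.
\end{equation}
Indeed, resampling $X_j$ changes a bounded number of scores. By the Efron--Stein inequality and the symmetry between the two samples,
\[
\Var\Big(\sum_i\xi_i\Big)\le C\sum_{i,j}\E\big[\xi_i^2\,\mathbf 1\{\text{resampling }X_j\text{ changes }\xi_i\}\big].
\]
With probability $1-O(n^{-5})$, all $r_{i,K}$ are at most $\varrho=(C\log n/n)^{1/d}$ and each $B(X_i,2\varrho)$ contains $O(\log n)$ points. Then $\xi_i$ changes only if $X_j$ or its replacement lies in $B(X_i,2\varrho)$. The conditional expected number of such $j$ is $O(\log n)$, which proves \eqref{eq:var}.

In particular, $\E(W_n(s)-W_n(s'))^2\le C|s-s'|\log n/n+Cn^{-5}$. Cover a deterministic subinterval of $J$ of length $\rho\ge n^{-1/2}$ by a grid of mesh $t=(\rho^2\log n/n)^{1/3}$. Sum this bound over the grid, and use monotonicity of $\bar A_K$ between grid points. The oscillation of $W_n$ on the interval is then
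\begin{equation}\label{eq:osc}
O_P\Big(t+\sqrt{\rho^2\log n/(nt)}\Big)=O_P\big((\rho^2\log n/n)^{1/3}\big).
\end{equation}
Define
\[
\mathcal E_n(s)=\frac{\log(1+W_n(s)/\psi_n(\tau_s))}{\log\tau_s},\qquad
e_n=e^{-T/2}+n^{-1/2},\qquad\rho_n=(|\lambda_{d,K}|+1)e^{-T/2}+n^{-0.3}.
\]
By \eqref{eq:osc}, $\sup_J|\mathcal E_n|=o_P(n^{-0.3})$. Moreover $(\rho_n^2\log n/n)^{1/3}=o(e_n)$, as one checks separately for $e^{-T/2}\le n^{-0.3}$ and $e^{-T/2}>n^{-0.3}$. The increment bound also gives $W_n(d_n)-W_n(d)=o_P(n^{-1/2})$. Therefore
\begin{equation}\label{eq:lin}
\sup_{|s-d_n|\le\rho_n}\Big|\mathcal E_n(s)-\frac{W_n(d)}{p\log\tau_d}\Big|=o_P(e_n).
\end{equation}

\emph{Step 4: the selection term.}
The function $g_n+\mathcal E_n$ is the update obtained when all $k_i^*$ equal $K$. We claim that there is an interval $J_n\subset J$ that contains $G_n(J)$ with high probability, such that
\begin{equation}\label{eq:sel}
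\sup_{J_n}\big|G_n-g_n-\mathcal E_n-\lambda_{d,K}e^{-T/2}\big|=o_P(e_n).
\end{equation}
If $T>4b\log n$, take $J_n=J$. By Lemma~\ref{lem:rare}, with high probability no test rejects, and $e^{-T/2}=o(n^{-1/2})$.

If $T\le4b\log n$, take $J_n=[s_-,s_+]$. Then
\[
\sup_J|G_n-d|=O_P(n^{-2/d}+n^{-0.3}+e^{-dT/(2b)})=o_P(T^{-2}).
\]
By Lemma~\ref{lem:rare} and \eqref{eq:var}, $\bar\zeta(d)$ has mean $(\beta_{d,K}+o(1))e^{-T/2}$ and variance $O(e^{-T/2}\log n/n+n^{-5})=o(e_n^2)$. By \eqref{eq:bracket}, it follows that $\bar\zeta(s)=\beta_{d,K}e^{-T/2}+o_P(e_n)$ uniformly on $J_n$. Also $K-\bar k^*(s)=O_P(e^{-T/2})$ and $\bar S_K(s)=o_P(1)$ uniformly there. Now \eqref{eq:ident} gives \eqref{eq:sel}.

\emph{Step 5: iteration.}
By Step 1 and \eqref{eq:sel}, for $l\ge1$,
\[
s_{l+1}-d_n=O(n^{-2/d})\,|s_l-d_n|+\mathcal E_n(s_l)+\lambda_{d,K}e^{-T/2}+o_P(e_n).
\]
For $l\ge\lfloor0.15d\rfloor+2$, the contribution of $s_1-d_n$ is $o(n^{-0.3})$, so $|s_l-d_n|\le\rho_n$ with high probability. From then on \eqref{eq:lin} applies. After $\lfloor0.1d\rfloor+1$ further iterations, the inherited error is $o(n^{-0.2}\rho_n)=o(e_n)$. Hence, for $m\ge3+d/4$,
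\[
s_m-d_n=\frac{W_n(d)}{p\log\tau_d}+\lambda_{d,K}e^{-T/2}+o_P(e_n),
\]
which is \eqref{eq:expansion}.

Finally, $c_{d,K}I(s_m)\to1/v_{d,K}$ in probability. For $K\ge350$ we have $\lambda_{d,K}>0$, so the centred normal limit holds exactly when $\sqrt n\,e^{-T/2}\to0$. For $d\le3$ we have $\sqrt n(d_n-d)\to0$.
\end{proof}

\end{document}
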